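# Q-Clustering from Two Lemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Q-clustering guarantees of Narasimhan, Jojic and Bilmes. Repeated use of Queyranne's algorithm solves single-linkage clustering exactly for every number $k$ of clusters. For the minimum description length (MDL) criterion, it is exact when $k=2$ and within a factor $2-2/k$ in general. The proof has two steps, both shared by the two criteria. One chain of four inequalities establishes the correctness of Queyranne's algorithm, and one application of the pigeonhole principle passes from two clusters to $k$. Neither step adds or subtracts costs, and no theorem on submodular minimization is assumed.

## 1 Introduction

A clustering problem asks for a partition of a finite set that is best under some criterion. The single-linkage criterion starts from distances, and rewards partitions in which points of different clusters are far apart. The MDL criterion starts from a probability model, and rewards partitions whose clusters are cheap to encode separately. Narasimhan, Jojic and Bilmes [1] showed that one algorithm serves both. It is Queyranne's extension [2] of the minimum cut algorithm of Nagamochi and Ibaraki [4].

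Their argument has three ingredients. For two clusters, it invokes the theorems of Queyranne [2] and Rizzi [3]. For single linkage with more clusters, it uses several lemmas on refinements, an exchange argument and dynamic programming. For the MDL approximation, it refers to a technical report. We replace all three by two lemmas, proved from the definitions.

The first lemma is Rizzi's statement about the last two elements of a greedy ordering. We prove it by following the places where the ordering crosses a fixed cut. This is the device that Stoer and Wagner [5] used for graphs. Their calculation adds edge weights, and our observation is that it can be arranged to use comparisons alone. Other short proofs are known for submodular functions [6, 7, 8], but the single-linkage objective is not submodular.

The second lemma concerns greedy splitting, which was analyzed by Saran and Vazirani [9] for graphs and by Zhao, Nagamochi and Ibaraki [10] for submodular functions (see also [11]). The ratio $2-2/k$ is theirs, as is the idea of cutting a current cluster along an optimal one. We bound each split separately, where [10, 11] bound the total by induction. In this form the lemma also gives exact optimality for single linkage.

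The contribution is thus the proof, and the guarantees themselves are known. For either criterion alone there are also other algorithms. Spanning trees solve single linkage [14]. For MDL, separating the cheapest singletons gives a factor 2 [12], and a more involved method gives $4/3$ [13].

## 2 Background and Notation

Let $S$ have $n$ elements, and let $2\le k\le n$. A *$k$-clustering* is a partition of $S$ into $k$ nonempty sets.

For single linkage, we are given a symmetric function $d$ on pairs of elements, with values in any totally ordered set. Put $D(A,B)=\min_{a\in A,\,b\in B}d(a,b)$. The *separation* of a clustering is the least distance between elements of different clusters, and we wish to maximize it. We write $-D$ for $D$ with the order of its values reversed.

For MDL, the elements are random variables, and we wish to minimize the total entropy $\sum_i H(S_i)$ of the clusters. We allow in place of $H$ any $f:2^S\to\mathbb R$ that, like entropy, is nonnegative, increasing and *submodular*: $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. For disjoint $A,B$ put
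$$c_f(A,B)=f(A)+f(B)-f(A\cup B).$$
Thus $c_H$ is mutual information.

Both criteria fit Rizzi's framework [3]. Let $c(A,B)=c(B,A)$ be a cost defined on pairs of disjoint nonempty subsets of $S$, with values in a totally ordered set. We call $c$ *admissible* if it is monotone and consistent:

- **(M)** If $A'\subseteq A$ and $B'\subseteq B$, then $c(A',B')\le c(A,B)$.
- **(C)** If $A,B,W$ are disjoint and $c(B,W)\le c(A,W)$, then $c(B,A\cup W)\le c(A,B\cup W)$.

**Queyranne's algorithm** maintains a partition of $S$ into *blocks*, initially singletons. In each round it lists the blocks as $v_1,\dots,v_m$. Write $V_i=v_1\cup\dots\cup v_i$. The first block is arbitrary, and each later $v_i$ maximizes $c(\cdot,V_{i-1})$ among the blocks not yet listed. Hence
$$c(v_j,V_{i-1})\le c(v_i,V_{i-1})\qquad(2\le i\le j\le m).\tag{G}$$
The algorithm records the 2-clustering $\{v_m,V_{m-1}\}$ and merges $v_{m-1}$ with $v_m$. When only one block remains, it returns the cheapest recorded clustering. This takes $O(n^3)$ evaluations of $c$.

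**Greedy splitting** starts from the single cluster $S$ and repeats the following step $k-1$ times: run Queyranne's algorithm on each cluster with at least two elements, and carry out the cheapest of the splits returned. Each step creates only two new clusters, so $O(kn^3)$ evaluations suffice. Ties are broken arbitrarily in both algorithms.

The main result of [1] is stated there in prose. We prove it in the following form, with $2-2/k$ in place of its factor 2.

**Theorem 1.**

*(a) For every admissible $c$, Queyranne's algorithm returns a 2-clustering $\{X,Y\}$ minimizing $c(X,Y)$.*

*(b) With $c=-D$, greedy splitting returns a $k$-clustering of maximum separation, in time $O(kn^3)$.*

*(c) With $c=c_f$, greedy splitting returns a $k$-clustering for which $\sum_i f(S_i)$ is at most $2-2/k$ times the minimum, using $O(kn^3)$ evaluations of $f$. In particular, it is optimal for $k=2$.*

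Section 3 proves the two lemmas and deduces (a) and (b). Section 4 deduces (c), together with its Gomory–Hu variant. Section 5 compares the proof with earlier ones and examines three side remarks of [1].

## 3 Single-Linkage: From two clusters to $k$

We first check, as in [1], that $-D$ is admissible. A minimum over more pairs can only be smaller, which gives (M). If $D(B,W)\ge D(A,W)$, then
$$D(B,A\cup W)=\min\{D(A,B),D(B,W)\}\ge\min\{D(A,B),D(A,W)\}=D(A,B\cup W),$$
which is (C). The two lemmas below hold for every admissible $c$, so we can use them again for MDL.

### 3.1 Optimal 2-clusterings

A merge rules out the clusterings that separate the two merged blocks. We show that none of these is better than the one just recorded.

**Lemma 2.** *Consider any round, and a 2-clustering $\{X,Y\}$ that splits no block and separates $v_{m-1}$ from $v_m$. Then $c(v_m,V_{m-1})\le c(X,Y)$.*

*Proof.* Put $X_j=X\cap V_j$ and $Y_j=Y\cap V_j$. Call $j$ a *switch* if $v_{j-1}$ and $v_j$ lie on opposite sides. Since $m$ is a switch, it suffices to show that every switch $j$ satisfies
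$$c(v_j,V_{j-1})\le c(X_j,Y_j).\tag{1}$$
At the first switch, $\{X_j,Y_j\}=\{v_j,V_{j-1}\}$, so equality holds.

Suppose that (1) holds at a switch $i$, and let $j$ be the next switch. Name the sides so that $v_i,\dots,v_{j-1}\subseteq X$ and $v_{i-1},v_j\subseteq Y$. Then $\emptyset\ne Y_i\subseteq V_{i-1}$, and
$$c(v_j,Y_i)\overset{\text{(M)}}{\le}c(v_j,V_{i-1})\overset{\text{(G)}}{\le}c(v_i,V_{i-1})\overset{(1)}{\le}c(X_i,Y_i)\overset{\text{(M)}}{\le}c(X_j,Y_i).$$
By (C), we get $c(v_j,X_j\cup Y_i)\le c(X_j,v_j\cup Y_i)$. This is (1) at $j$, because $X_j\cup Y_i=V_{j-1}$ and $v_j\cup Y_i=Y_j$. $\square$

*Proof of Theorem 1(a).* Given any 2-clustering $\{X,Y\}$, consider the first round that merges a block inside $X$ with a block inside $Y$. By Lemma 2, the clustering recorded in that round costs at most $c(X,Y)$. $\square$

### 3.2 Optimal $k$-clusterings

An admissible function remains admissible on any subset of $S$. By part (a), each step of greedy splitting therefore makes the cheapest possible split of any current cluster. Let $a_j$ be the cost of the $j$th split.

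**Lemma 3.** *Let $\{T_1,\dots,T_k\}$ be any $k$-clustering, numbered so that the values $b_i=c(T_i,S\setminus T_i)$ satisfy $b_1\le\dots\le b_k$. Then $a_j\le b_j$ for $1\le j<k$.*

*Proof.* Before the $j$th split there are only $j$ clusters, so one of them, say $P$, meets two of the sets $T_1,\dots,T_{j+1}$. At least one of these two is a set $T_i$ with $i\le j$. Then $\{P\cap T_i,P\setminus T_i\}$ is an available split, and (M) gives
$$a_j\le c(P\cap T_i,P\setminus T_i)\le b_i\le b_j.\qquad\square$$

*Proof of Theorem 1(b).* Let $\{T_1,\dots,T_k\}$ have the maximum separation $\sigma$. Then $D(T_i,S\setminus T_i)\ge\sigma$ for all $i$. By Lemma 3, the two sides of every greedy split are at distance at least $\sigma$. Any two elements in different final clusters were parted by one of these splits, so the output has separation at least $\sigma$.

For the running time, maintain $D(u,V_i)=\min\{D(u,V_{i-1}),D(u,v_i)\}$ for each unlisted block $u$. A round then inspects each pair of elements at most once, and there are $O(kn)$ rounds in all. $\square$

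## 4 MDL Clustering

The function $c_f$ is admissible for every submodular $f$, as Rizzi observed [3]. Indeed, by submodularity $f(A\cup B)-f(B)$ cannot increase as $B$ grows outside $A$. Together with the symmetry of $c_f$, this gives (M). Expanding the definition gives
$$c_f(A,B\cup W)-c_f(B,A\cup W)=c_f(A,W)-c_f(B,W),$$
and hence (C). Since $f(X)+f(Y)=f(S)+c_f(X,Y)$ for every 2-clustering, part (a) already gives the exact MDL solution for two clusters. For more clusters we add up the bounds of Lemma 3.

*Proof of Theorem 1(c).* Let $\{T_1,\dots,T_k\}$ be optimal, numbered as in Lemma 3, and put $F=\sum_i f(T_i)$. The $j$th split raises the objective by exactly $a_j$. The output $\{S_1,\dots,S_k\}$ therefore satisfies
$$\sum_{i=1}^k f(S_i)=f(S)+\sum_{j=1}^{k-1}a_j\le\bigl(f(S)+b_k\bigr)+\sum_{j=1}^{k-2}b_j,$$
where we used $a_{k-1}\le b_{k-1}\le b_k$.

The term in parentheses equals $f(T_k)+f(S\setminus T_k)$. This is at most $F$, because a nonnegative submodular function is subadditive. Since $f$ is increasing, $b_i\le f(T_i)$ for every $i$. So the $b_i$ sum to at most $F$, and the $k-2$ smallest sum to at most $(1-2/k)F$. The total is at most $(2-2/k)F$. $\square$

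The factor 2 in [1] is phrased in terms of a *Gomory–Hu tree*, and the same argument covers that version. Such a tree has vertex set $S$. Each edge $e$ defines a 2-clustering, by deletion, that is cheapest among those separating the ends of $e$. Its cost is the weight $w(e)$. These trees exist for symmetric submodular functions such as $A\mapsto c_f(A,S\setminus A)$ [15].

Given such a tree, delete its $k-1$ lightest edges $e_1,\dots,e_{k-1}$ in order of weight. By (M), the $j$th deletion splits a component at a cost $a_j\le w(e_j)$. Choose $P$ and $T_i$ as in the proof of Lemma 3. Since $P$ is connected, it contains a surviving edge $e$ with exactly one end in $T_i$. Thus
$$a_j\le w(e_j)\le w(e)\le b_i\le b_j,$$
and the proof of (c) applies unchanged.

The guarantee for graph $k$-cuts [9] also follows. If $f(A)$ counts the edges meeting $A$, then $c_f(A,B)$ counts the edges between $A$ and $B$. The output cuts $\sum_j a_j\le(1-1/k)\sum_i b_i$ edges, and $\sum_i b_i$ is twice the number cut by $\{T_1,\dots,T_k\}$.

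## 5 Comparison and Scope

Table 1 lists what the two lemmas replace. The proofs in [7, 8] are also brief, but they introduce auxiliary real-valued functions and address only the submodular case. Lemma 2 works with the given ordering and the given function, needs no case analysis, and covers both criteria.

| Step | Earlier argument | Here |
|---|---|---|
| Two clusters, admissible $c$ | Induction on the ground set through three different contractions, with a greedy ordering verified for each [3] | Lemma 2 |
| Two clusters, submodular $f$ | A modular shift and a two-case induction on contracted functions [7], or an induction on a family of slack functions [8] | Lemma 2 |
| Single linkage, $k$ clusters | Refinement lemmas, an exchange argument and dynamic programming [1] | Lemma 3 |
| MDL, $k$ clusters | Induction on the total cost, with a changing family of comparison sets [10, 11] | Lemma 3 |

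Table 1: The steps of Theorem 1 and their proofs.

Three side remarks of [1] are left out of Theorem 1 because they are incorrect as stated.

**Sums of the two criteria.** It is asserted in [1] that the algorithm also optimizes positive combinations of MDL and single linkage. Let $S=\{x,x',y,y'\}$, where $x$ and $y$ are independent and uniform on four values, $x'$ is a copy of $x$, and $y'$ is a copy of $y$. Let $d(x,y)=d(x',y')=1$, and let the other distances be 4. Measure entropy in bits and put $c=c_H-D$.

The clustering $\{\{x,x'\},\{y,y'\}\}$ costs $-1$, and every other 2-clustering costs 0, 1 or 3. By symmetry we may assume that the first ordering starts at $x$. Since $c(y,x)=-1$, $c(x',x)=-2$ and $c(y',x)=-4$, it continues with $y$. The round then records a singleton and merges $x'$ with $y'$, so the optimum is lost.

The exact minimum of $c_f-\lambda D$ over 2-clusterings, for real distances and $\lambda\ge0$, can nevertheless be found with at most $n-1$ runs. For each distance $t$, form the components of the graph joining pairs at distance less than $t$. These partitions are nested, so at most $n-1$ distinct ones have two or more parts. Run Queyranne's algorithm for $c_f$ with each of these as its initial blocks. By the proof of (a), the run for $t$ minimizes $c_f$ among the 2-clusterings with separation at least $t$. When $t$ is the separation of an optimum, the output is at least as good as that optimum in both terms. Hence the best of the outputs is optimal.

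**Robust single linkage.** Section 3.3 of [1] replaces $D$ by a decreasing tuple of the smallest distances, ordered lexicographically, and asserts that (C) survives. This fails for tuples of length two. Let $x$ be at distances $4,3$ from the two elements of $W$, let $y$ be at distances $5,1$ from them, and let $d(x,y)=2$. Then
$$D(\{x\},W)=\langle4,3\rangle\prec\langle5,1\rangle=D(\{y\},W),$$
$$D(\{x\},W\cup\{y\})=\langle3,2\rangle\succ\langle2,1\rangle=D(\{y\},W\cup\{x\}).$$
We claim no guarantee for this variant.

**The cuts from a single run.** The cuts recorded by Queyranne's algorithm need not form a Gomory–Hu tree. Take a star with four leaves, let $c$ count edges, and start each ordering at the center. The first two rounds merge the leaves in pairs, and the third records a cut of cost 2. Yet any two vertices can be separated at cost 1. This is why Section 4 treats the tree as a separate input. Greedy splitting needs no tree.

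## 6 Conclusions

The Q-clustering guarantees rest on two facts about ordered costs. Consistency carries a bound from one switch of a greedy ordering to the next, which makes each split optimal. Monotonicity bounds the $j$th split by the $j$th cheapest boundary of any competing clustering. Taking the worst of these bounds gives exact single linkage, and adding them gives the MDL guarantee.
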